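# The Cost of Growing the Graph: Minimax Regret of PageRank Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PageRank bandit model of Ban et al., rewards are node values smoothed by PageRank, and each successful prediction adds an edge to the graph that does the smoothing. Known regret bounds do not improve as the damping factor $\alpha$ approaches one. We ask how much damping helps when the learner builds the graph itself. For $n$ nodes, $T\ge n$ rounds, a bounded number of candidates and $n^{-2}\le 1-\alpha\le 1/2$, we show that the minimax regret is

$$\widetilde\Theta\Big(n+\min\big\{(1-\alpha)^{1/6}n^{1/3}T^{2/3},\ \sqrt{nT}\big\}\Big).$$

This holds at every such horizon if links can also form without the learner. If the learner creates every link, it holds for $T\ge n/\sqrt{1-\alpha}$. A polynomial-time algorithm attains the rate with no assumption on the graph. The exponent $2/3$ is caused by growth: on the worst fixed connected graph, the corresponding rate is $(1-\alpha)^{1/7}n^{3/7}T^{4/7}$. The main tool is a nuclear norm bound for PageRank differences over the whole history of a growing graph.

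## 1 Introduction

Ban et al. [1] treat link prediction as a bandit problem. A serving node arrives with $k$ candidates, the learner selects one, and a success creates a link. The success probabilities solve a PageRank equation on the current graph. Their bound $\widetilde O(\sqrt{\tilde dkT})\sqrt{\max(\tilde d,S^2)}$, in which $\tilde d$ and $S$ are kernel complexity terms, is the same for every $\alpha<1$. They also remark that the regret vanishes at $\alpha=1$.

What happens as $\alpha$ approaches one? Two effects compete. A new link pulls the rewards of its endpoints together, which makes errors cheaper. It also changes the weights with which unknown values are averaged, which makes old observations stale. We quantify both effects.

**Problem Formulation and Algorithm.** We study the minimax regret over bounded node values, so that any gain over the generic $\sqrt{nT}$ rate is due to PageRank. Our algorithm, Link-or-Compare (LoC), selects a candidate of large effective resistance to the serving node whenever there is one. Otherwise it compares two candidates and learns only the difference of their rewards.

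**Theoretical Analysis.** We prove upper and lower bounds that agree up to logarithms for fixed $k$. In the $T^{2/3}$ regime they differ by $O(\sqrt{\log n})$. Damping stops helping after about $1/(1-\alpha)$ rounds per node.

**Comparison with Fixed Graphs.** We also determine the rate on fixed connected graphs. There, damping helps for about $1/(1-\alpha)^2$ rounds per node. A growing graph can therefore be harder than every fixed connected graph by a power of $1/(1-\alpha)$.

## 2 Related Work

**Contextual Bandits.** With personalized PageRank vectors as features, our problem is an $n$-dimensional linear bandit. The reduction of Foster and Rakhlin [3] then gives $\widetilde O(\sqrt{knT})$ for every $\alpha$, the best earlier bound we know for bounded $k$ and unstructured values. LoC uses their inverse gap weighting, which is due to Abe and Long [2]. It also uses action centering [4] and an online Newton update [5]. Besbes et al. [6] obtain the exponent $2/3$ for bandits with a prescribed variation budget, and our lower bound follows their division into independent phases. Here no budget is assumed, and all variation must be produced by edge insertions.

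**Bandits on Graphs.** Spectral and Laplacian-kernel bandits [7, 8] exploit smoothness on a fixed graph. In the dynamic model of [9], the graph restricts the learner's moves. In the model of [1], the learner's successes change the rewards themselves.

**PageRank Structure.** Jeh and Widom [10] expand PageRank vectors over a set of hubs. Vial and Subramanian [11] use this expansion to prove low dimensionality on a fixed random graph. We use it for fixed graphs, where our cubic scaling parallels the random walk estimates of Barnes and Feige [12]. Work on dynamic PageRank [13] concerns update time. Our count of high-resistance links is a variant of the determinant argument for online leverage scores [14]. The dyadic decomposition of prefixes is familiar from continual counting [15].

## 3 Problem Definition

All graphs are simple and undirected, on a set $V$ of $n$ nodes. Write $d_z$ for the degree of $z$, and $A$, $D$, $L=D-A$ for the adjacency, degree and Laplacian matrices. Let $P=D^{-1}A$, with the convention that a walk at an isolated node stays there. Let $\operatorname{res}(a,b)$ be the effective resistance, which is infinite between components.

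Fix a known $\alpha\in[0,1)$ and put $\varepsilon=1-\alpha$. The matrix $\Pi=\varepsilon(I-\alpha P)^{-1}$ is stochastic. Its row $\pi_a$, written as a column, is the personalized PageRank vector of $a$. A subscript $t$ on these objects refers to the graph $G_{t-1}$.

Each node has an unknown fixed value, collected in $y\in[1/4,1]^V$. Every node takes part in the propagation, whether or not it is a candidate. In round $t$, the learner sees $G_{t-1}$, a serving node $u_t$, and a set $\mathcal V_t\subseteq V\setminus\{u_t\}$ of $k\ge2$ candidates. The environment may choose these adaptively. The learner selects $i_t\in\mathcal V_t$ and receives a Bernoulli reward $r_t$ with mean $v_t[i_t]$, where

$$v_t=\alpha P_tv_t+\varepsilon y=\Pi_ty .$$

As in [1], the pseudo-regret is

$$\mathbf R_T=\sum_{t=1}^T\Big(\max_{a\in\mathcal V_t}v_t[a]-v_t[i_t]\Big).$$

We consider three protocols.

- **Closed.** $G_0$ has no edges. If $r_t=1$, the edge $[u_t,i_t]$ is added, unless it is already present. This is the cold-start update rule of [1].
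- **Open.** Successes add edges in the same way. In addition, $G_0$ is arbitrary and the environment may insert any edges between rounds.
- **Frozen.** $G_0$ is an arbitrary connected graph and never changes.

The minimax regrets $\mathbf R^{\rm closed}$, $\mathbf R^{\rm open}$ and $\mathbf R^{\rm frozen}$ are the infimum over learners of the supremum of $\mathbb E\mathbf R_T$ over values and environments. Clearly $\mathbf R^{\rm closed}\le\mathbf R^{\rm open}$.

## 4 Proposed Algorithm

**Algorithm 1: LoC (Link-or-Compare)**

**Input:** $\alpha$, $T$, and a parameter $\Lambda>0$.

Set $\lambda=\Lambda/n$, $\gamma=\sqrt{kT/\Lambda}$, $\hat y=\frac12\mathbf 1$ and $H=\lambda I$. In each round $t$:

1. If some $a\in\mathcal V_t$ has $\operatorname{res}_t(u_t,a)>1$, select it and end the round.
2. Compute $\hat v=\Pi_t\hat y$ and a leader $b_t\in\arg\max_{a\in\mathcal V_t}\hat v[a]$.
3. Draw a challenger $a_t\sim p$, where $p_a=1/(k+\gamma(\hat v[b_t]-\hat v[a]))$ for candidates $a\ne b_t$, and $b_t$ has the remaining mass.
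4. Toss a fair coin. On heads, select $a_t$ and set $\zeta_t=2r_t-1$. On tails, select $b_t$ and set $\zeta_t=1-2r_t$.
5. Set $x_t=\pi_{t,a_t}-\pi_{t,b_t}$ and $H\leftarrow H+x_tx_t^\top$.
6. Replace $\hat y$ by the projection of $\hat y-(\langle x_t,\hat y\rangle-\zeta_t)H^{-1}x_t$ onto $[0,1]^V$ in the norm $\|\cdot\|_H$.

**Linking.** A round that ends in Step 1 is called *far*. Such a round only tries to improve connectivity. We show that there are at most $20n$ far rounds in expectation, whatever the horizon.

**Comparing.** The other rounds are called *near*. In them, any two candidates are within resistance 2. The coin makes $\zeta_t$ an unbiased estimate of $v_t[a_t]-v_t[b_t]$, so the learner never has to track the common level of the rewards.

Each round requires only linear system solves and one convex quadratic program.

## 5 Regret Analysis

Define

$$\ell=1+\log_2n,\qquad \kappa=\min\{n\sqrt\varepsilon,\ n^2\varepsilon\},\qquad \rho=\min\{\kappa T,\ \kappa^{1/3}T^{2/3},\ \sqrt{nT}\}.$$

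**Theorem 5.1.** *Let $\Lambda=\min\{\ell(\kappa^2T)^{1/3},\ n\ln(e+2T/n)\}$. In the open protocol, and hence in the closed protocol, LoC satisfies*

$$\mathbb E\mathbf R_T\le 20n+\min\{2\kappa T,\ 15\sqrt{kT\Lambda}\}=O(n)+\widetilde O(\sqrt k\,\rho).$$

**Theorem 5.2.** *Let $\alpha\ge1/2$ and $T\ge n\ge2000k^2$. There is a constant $c_k>0$, depending only on $k$, such that*

$$\mathbf R^{\rm open}\ge c_k(n+\rho)\qquad\text{and}\qquad \mathbf R^{\rm closed}\ge c_kn .$$

*If $T\ge n\min\{n,\varepsilon^{-1/2}\}$, then also $\mathbf R^{\rm closed}\ge c_k(n+\rho)$.*

For $\varepsilon\ge n^{-2}$ and $T\ge n$, we have $\rho=\sqrt{nT}\min\{1,(\varepsilon T/n)^{1/6}\}$, which gives the rate in the abstract. The theorems also cover the limit $\alpha\to1$, in which only the linking cost of order $n$ remains.

The exponents have a simple interpretation. A dense cluster of $\varepsilon^{-1/2}$ nodes, attached by one edge, holds a walk for about $1/\varepsilon$ steps and so keeps its own reward. There is room for $\kappa=n\sqrt\varepsilon$ such clusters. Newcomers carrying a fraction $\Delta$ of a cluster's volume can shift its reward by $\Delta$. Growth thus poses $\kappa/\Delta$ independent questions, each of which takes $\Delta^{-2}$ rounds to answer. Setting $\kappa/\Delta^3=T$ gives regret $\kappa^{1/3}T^{2/3}$. Theorem 5.1 shows that no other pattern of growth is substantially worse.

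**Theorem 5.3.** *Let $n\ge2000k^2$, $n^{-2}\le\varepsilon\le1/2$ and $n\le T\le n/\varepsilon^2$. For absolute constants $c,C>0$,*

$$c\,\varepsilon^{1/7}n^{3/7}T^{4/7}\le\mathbf R^{\rm frozen}\le C\sqrt k\,(\ln T)\,\varepsilon^{1/7}n^{3/7}T^{4/7}.$$

The frozen rate equals $\sqrt{nT}(\varepsilon^2T/n)^{1/14}$. At $T=n/\varepsilon$, with $k$ fixed, every fixed connected graph therefore admits regret $\widetilde O(\varepsilon^{1/14}\sqrt{nT})$. At the same horizon, a graph made entirely of the learner's own links can force $\Omega(\sqrt{nT})$.

The proofs are in Appendices B, C and D.

## 6 Conclusion

We determined how the minimax regret of PageRank bandits depends on the damping factor, in the ranges stated above. The learner can buy all the connectivity it needs with $O(n)$ rounds. Further growth keeps exposing new combinations of node values. This raises the horizon exponent from $4/7$ to $2/3$, and shortens the period in which damping helps from $n/(1-\alpha)^2$ rounds to $n/(1-\alpha)$.

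## A Limitations

The dependence on $k$ is not shown to be sharp. In the closed protocol, the bounds need not match for $n\varepsilon^{-1/4}<T<n\varepsilon^{-1/2}$; below this window, $\rho\le n$ and they do match. Values must be bounded away from zero: with $y\ge p$, the term $20n$ becomes $5n/p$. The lower bound offers candidates that are already linked to the serving node, as [1] permits. We do not treat the variant in which non-candidates have value zero, which is how the algorithm of [1] forms its scores. We report no experiments.

## B Proof of Theorem 5.1

### B.1 Preliminaries

We use the following standard facts [16].

- Effective resistance satisfies the triangle inequality, is at most the graph distance, and does not increase when edges are added.
- Every vector $g$ satisfies $(g[a]-g[b])^2\le\operatorname{res}(a,b)\,g^\top Lg$ for $a,b$ in one component.
- Adding an edge $[a,b]$ to a connected graph multiplies its number of spanning trees by $1+\operatorname{res}(a,b)$.

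Write $\|\cdot\|_*$ for the nuclear norm, and recall that $\|UW\|_*\le\|U\|_F\|W\|_F$.

**Lemma B.1 (Far rounds).** *The expected number of far rounds is at most $20n$.*

*Proof.* Every success in a far round creates a new edge, since adjacent nodes have resistance at most 1. Build a graph $F$ from these edges alone, in their order of creation. By monotonicity, each edge joins nodes whose resistance in the current $F$ exceeds 1.

Suppose $F$ has $m\ge1$ edges, of which $q<n$ merged two components. A merging edge leaves the number of maximal spanning forests unchanged. Every other edge at least doubles it. Hence

$$2^{m-q}\le\binom mq\le(em/q)^q .$$

So $x=m/q$ satisfies $2^{x-1}\le ex$, which forces $x<5$. There are thus at most $5n$ far successes. Each far round succeeds with conditional probability at least $1/4$, and the claim follows. ∎

**Lemma B.2 (PageRank differences).** *For $a,b$ in the same component, there is a vector $g$ such that*

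$$\pi_a-\pi_b=\varepsilon Dg=\varepsilon\alpha Ag+\varepsilon(e_a-e_b),$$

$$\varepsilon\sum_zd_zg[z]^2\le2\operatorname{res}(a,b),\qquad \|g\|_\infty\le2\operatorname{res}(a,b).$$

*Proof.* If $a=b$, take $g=0$. Otherwise work on the component and extend $g$ by zero. Let $M=D-\alpha A=\varepsilon D+\alpha L$ and $g=M^{-1}(e_a-e_b)$. The identities follow from $\Pi=\varepsilon M^{-1}D$.

Since $L\preceq2D$, we have $M\succeq L/2$. Put $E=g^\top Mg=g[a]-g[b]$. Then $E^2\le\operatorname{res}(a,b)\,g^\top Lg\le2\operatorname{res}(a,b)E$, so $E\le2\operatorname{res}(a,b)$. The first inequality follows from $\varepsilon D\preceq M$.

The entries of $\varepsilon Dg$ sum to zero, so $g$ takes both signs. For $z\ne a$ we have $g[z]\le\alpha(Pg)[z]$, so the positive maximum is attained at $a$. Likewise the negative minimum is attained at $b$. Hence $\|g\|_\infty\le E$. ∎

The next lemma is the main step. It controls all graphs in the sequence at once.

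**Lemma B.3 (Nuclear norm under growth).** *Let $G_0\subseteq G_1\subseteq\cdots$ be any growing sequence. Let $X$ have at most $T$ rows, each of the form $x_t=\pi_{t,a_t}-\pi_{t,b_t}$ with $\operatorname{res}_t(a_t,b_t)\le2$. Then*

$$\|X\|_*\le6\kappa\,\ell^{3/2}\sqrt{T/n}.$$

*Proof.* For each node $w$, list its neighbors in the final graph in order of arrival. Consider every dyadic interval $I=\{(i-1)2^j+1,\dots,i2^j\}$ that fits in this list. Let $N(w,I)$ be the set of neighbors in those positions, and define

$$\psi_{w,I}=\mathbf 1_{N(w,I)}/\sqrt{\max I}.$$

Then $\|\psi_{w,I}\|_2^2=1/i$. There are at most $\ell$ levels $j$, and $\sum_{i\le n}1/i\le\ell$. The matrix $\Psi$ with all these columns therefore satisfies $\|\Psi\|_F^2\le n\ell^2$.

In round $t$, the neighborhood of $w$ is the prefix of its list of length $d_{t,w}$. This prefix is a disjoint union of at most $\ell$ dyadic intervals, each with $\max I\le d_{t,w}$. Let $g_t$ be given by Lemma B.2. Set $\xi_t[w,I]=\varepsilon\alpha\,g_t[w]\sqrt{\max I}$ for these intervals, and zero for all others. Then $\varepsilon\alpha A_tg_t=\Psi\xi_t$. The two inequalities of Lemma B.2, together with $\sum_wd_{t,w}\le n^2$, give

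$$\|\xi_t\|_2^2\le\ell\varepsilon^2\sum_wd_{t,w}g_t[w]^2\le\ell\min\{4\varepsilon,\ 16\varepsilon^2n^2\}\le16\ell\kappa^2/n^2 .$$

Thus $X=\Xi\Psi^\top+\varepsilon U$, where $\Xi$ has rows $\xi_t$ and $U$ has rows $e_{a_t}-e_{b_t}$. It follows that

$$\|X\|_*\le\|\Xi\|_F\|\Psi\|_F+\varepsilon\sqrt n\,\|U\|_F\le4\kappa\ell^{3/2}\sqrt{T/n}+\varepsilon\sqrt{2nT}.$$

Since $\varepsilon n\le\kappa$, the lemma follows. ∎

### B.2 Regret analysis

Let $X$ have the rows $x_t$ of the near rounds, and put $\mathcal I=\ln\det(I+X^\top X/\lambda)$.

**Lemma B.4.** *For any $\Lambda>0$, the expected regret of the near rounds is at most $\sqrt{kT\Lambda}\,(3+2\,\mathbb E\mathcal I/\Lambda)$. This also holds if Step 1 is removed and all rounds are counted as near.*

*Proof.* Fix a near round with leader $b$ and optimal candidate $a^*$. Write $\hat\Delta_a=\hat v[b]-\hat v[a]$ and $\eta_a=v_t[a]-v_t[b]+\hat\Delta_a$. The conditional expected regret is

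$$\eta_{a^*}-\hat\Delta_{a^*}+\tfrac12\sum_ap_a(\hat\Delta_a-\eta_a).$$

Every candidate, including $b$, satisfies $1/p_a\le k+\gamma\hat\Delta_a$ and $p_a\hat\Delta_a\le1/\gamma$. Moreover,

$$\eta_{a^*}\le\frac1{\gamma p_{a^*}}+\frac\gamma4p_{a^*}\eta_{a^*}^2,\qquad -\frac{\eta_a}2\le\frac1{4\gamma}+\frac\gamma4\eta_a^2 .$$

The conditional expected regret is therefore at most

$$\frac{2k}\gamma+\frac\gamma2\sum_ap_a\eta_a^2. \tag{B.1}$$

Next let $\theta=\hat y-y$, and use primes for values after the update. Put $\phi_t=\langle x_t,\theta\rangle=-\eta_{a_t}$ and $\chi_t=\langle x_t,\hat y\rangle-\zeta_t$. Then $|\chi_t|\le2$, and $\chi_t$ has mean $\phi_t$ given the past and $a_t$. Projection does not increase the distance to $y$, so

$$\|\theta'\|_{H'}^2\le\|\theta\|_H^2+\phi_t^2-2\chi_t\phi_t+4x_t^\top(H')^{-1}x_t .$$

Also $x_t^\top(H')^{-1}x_t=1-\det H/\det H'\le\ln(\det H'/\det H)$. Initially $\|\theta\|_H^2\le\lambda n/4=\Lambda/4$. Summing over near rounds and taking expectations gives

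$$\mathbb E\sum_t\phi_t^2\le\Lambda/4+4\,\mathbb E\mathcal I .$$

Combine this with (B.1) and $\gamma=\sqrt{kT/\Lambda}$. ∎

*Proof of Theorem 5.1.* Far rounds cost at most $20n$ in expectation, by Lemma B.1.

In a near round, any two candidates $a,b$ are within resistance 2. By Lemma B.2, their rewards differ by at most $\frac12\|\pi_{t,a}-\pi_{t,b}\|_1\le2\varepsilon n^2$. They also differ by at most 1, and $\min\{1,2\varepsilon n^2\}\le2\kappa$. This gives the bound $2\kappa T$.

By Lemma B.4, it remains to show that $\mathcal I\le6\Lambda$ on every trajectory. If $\Lambda=\ell(\kappa^2T)^{1/3}$, apply $\ln(1+x^2)\le x$ to the singular values of $X/\sqrt\lambda$. Lemma B.3 gives

$$\mathcal I\le\|X\|_*/\sqrt\lambda\le6\kappa\ell^{3/2}\sqrt{T/\Lambda}=6\Lambda .$$

Otherwise $\lambda\ge1$. Since $\|x_t\|_2^2\le2$, we get $\mathcal I\le n\ln(1+2T/n)\le\Lambda$. ∎

## C Proof of Theorem 5.2

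In this appendix, $\asymp$ and $\gtrsim$ hide constants that depend only on $k$. We first treat the closed protocol under its horizon condition. The environment cannot dictate which links form there, so the construction must work for every choice the learner makes.

### C.1 Preliminaries

**Parameters.** Let $s_0=\min\{n,\varepsilon^{-1/2}\}$, so that $\kappa=\varepsilon ns_0$ and $T\ge ns_0$. Set

$$s=\max\{2k,\lfloor s_0/(1000k)\rfloor\},\qquad Q=\lfloor n/(1000ks)\rfloor\ge1 .$$

Then $s\asymp s_0$, $Q\asymp n/s_0$, $\varepsilon s^2\le4k^2$ and $Qs^2\le ns_0/500$. For an integer $J\in[1,s]$ chosen later, set

$$m=\lfloor s/J\rfloor,\qquad N=QJ,\qquad B=\lfloor T/(2N)\rfloor\ge T/(4N).$$

For a small absolute constant $c_0\le1/4$, let

$$\delta=c_0\min\{1,(\varepsilon ms\sqrt B)^{-1}\},\qquad \Delta=\varepsilon ms\delta\asymp\min\{\kappa/N,\sqrt{N/T}\}. \tag{C.1}$$

The environment runs $Q$ disjoint gadgets one after another. Each uses at most $6ks$ nodes. All values are $1/2$ unless stated otherwise.

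**The skeleton.** Serve a center $u$ with $k$ isolated candidates of value $1/2$, repeatedly, until it has $k$ neighbors. Call two of them $a^+$ and $a^-$. The others remain leaves. In the same way, give each of $a^+$ and $a^-$ a further $s$ neighbors, called the *hubs* of its side.

**Attaching a group.** A *group* $Z$ consists of $m+k-1$ isolated nodes of equal value. It is attached to one side in two steps.

1. Serve each $z\in Z$ until its first success, offering $k$ hubs of that side that have fewer than $m$ neighbors in $Z$. At most $|Z|/m\le k$ hubs are ineligible and $s\ge2k$, so this is possible.
2. While some hub of that side has fewer than $m$ neighbors in $Z$, serve it with $k$ of its non-neighbors in $Z$. The size of $Z$ ensures that these exist.

Whatever the learner does, this takes exactly $ms$ links. At the end, each hub of that side has exactly $m$ neighbors in $Z$. Every candidate offered along the way lies in the component of $u$.

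**Phases.** Each gadget has $J$ phases, and each phase has its own independent uniform sign $\sigma$. A phase has three parts.

- *Build.* Attach a group $Z^+$ of value $\frac12+\sigma\delta$ to the plus side, and a group $Z^-$ of value $\frac12-\sigma\delta$ to the minus side. Alternate between the sides after each link.
- *Test.* For $B$ rounds, serve $u$ with its $k$ neighbors. The graph does not change.
- *Cancel.* Attach two more groups, of value $\frac12-\sigma\delta$ on the plus side and $\frac12+\sigma\delta$ on the minus side.

All signs, and hence $y$, are drawn in advance. The offers depend on the observed history but not on the signs. For the analysis, we extend the learner arbitrarily past round $T$ until the schedule ends.

### C.2 Regret analysis

**Lemma C.1 (Gap).** *In a test round, any selection other than $a^\sigma$ has regret at least $\Delta/(136k^2)$.*

*Proof.* Consider phase $j$ of a gadget. Each side has $q=2j-1$ groups. Let $f_1,\dots,f_q$ be their values minus $1/2$ on the plus side. Earlier phases cancel, so $\sum_if_i=\sigma\delta$.

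We exhibit the unique solution $w=v_t-\frac12\mathbf 1$ of $w=\varepsilon(y-\frac12\mathbf 1)+\alpha Pw$ on the gadget. On the plus side, let $w$ equal a constant $w_0$ on the hubs, $\varepsilon f_i+\alpha w_0$ on group $i$, and $\alpha sw_0/(s+1)$ at $a^+$. Use the negated values on the minus side, and zero at $u$ and its leaves.

Every equation away from the hubs holds, whatever the degrees of the group nodes. All hub equations reduce to

$$\beta w_0=\alpha\varepsilon m\sigma\delta,\qquad \beta=\frac{\alpha^2}{s+1}+(1+qm)(1-\alpha^2).$$

Since $1+qm\le2s$, we have $\beta\le1/s+4\varepsilon s\le17k^2/s$. With $\alpha\ge1/2$, this gives

$$w[a^\sigma]=\frac{\alpha^2s}{s+1}\cdot\frac{\varepsilon m\delta}\beta\ge\frac{\Delta}{136k^2}.$$

Every other candidate has $w\le0$. ∎

**Lemma C.2 (Information).** *If $c_0$ is small enough, then in each test round the learner selects a node other than $a^\sigma$ with probability at least $1/4$.*

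*Proof.* Fix a phase and all the other signs. We compare the laws of the history under $\sigma=+1$ and $\sigma=-1$, up to the end of this phase's test. The two cancelling groups are isolated and never offered in this period. The same holds for $Z^\pm$ before the phase starts.

During the phase, the mean rewards of an offered node $a$ differ by $2|h[a]|$, where $h=\Pi f$ and $f=\delta(\mathbf 1_{Z^+}-\mathbf 1_{Z^-})$. Let $K$ be the component of $u$. It has diameter at most 6. By Lemma B.2, all $a,b\in K$ satisfy

$$|h[a]-h[b]|\le12\varepsilon\sum_zd_z|f[z]|\le24\Delta .$$

The degree measure is stationary, so $\sum_{z\in K}d_zh[z]=\sum_{z\in K}d_zf[z]$. Because the sides alternate, this sum is at most $\delta$ in absolute value during the build. It is zero during the test.

Hence $|h|\le24\Delta$ on $K$ during the test. While the $i$-th link of the build is being attempted, $K$ has volume at least $i$, so $|h|\le24\Delta+\delta/i$ on $K$.

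Each of the $2ms$ links takes at most four attempts in expectation. All means lie in $[1/4,3/4]$, where the Bernoulli divergence is at most six times the squared difference of the means. By the chain rule, the divergence between the two histories is at most

$$C\big(\Delta^2(B+ms)+\delta^2\big)$$

for an absolute constant $C$. Now $ms\le Qs^2/N\le T/(500N)\le B$, while $\Delta^2B\le c_0^2$ and $\delta\le c_0$. For small $c_0$ the divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$. So in each test round the error probabilities under the two signs sum to at least $1/2$. ∎

*Proof of Theorem 5.2.* A gadget needs at most $k+2s+4s^2\le7s^2$ links. The expected number of non-test rounds is therefore at most $28Qs^2\le T/16$. The tests take $NB\le T/2$ rounds. By Markov's inequality, the schedule ends by round $T$ with probability at least $7/8$.

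The number of test errors is at most $NB$, and by Lemma C.2 its expectation is at least $NB/4$. The expected number of errors by round $T$ is thus at least $NB/8$. Lemma C.1 gives $\mathbb E\mathbf R_T\gtrsim\Delta T$.

It remains to choose $J$. Let $N^*=(\kappa^2T)^{1/3}$, the value of $N$ at which the last two terms of (C.1) agree.

- If $N^*\ge Q$, take $J=\min\{s,\lfloor N^*/Q\rfloor\}$. Then $N\le N^*$ and $N\asymp\min\{n,N^*\}$. Hence $\Delta T\asymp\sqrt{NT}\asymp\min\{\sqrt{nT},\kappa^{1/3}T^{2/3}\}\ge\rho$.
- If $N^*<Q$, take $J=1$. Then $\Delta T\asymp\kappa T/Q\asymp\min\{\kappa,1\}\,T\ge\rho$, because $T\ge\sqrt{nT}$.

In the open protocol, the environment inserts the same links directly, so all rounds of the schedule are tests. The condition $T\ge ns_0$ was used only to control non-test rounds. The same bound therefore holds for all $T\ge n$.

Finally, for the term $n$, draw the values independently and uniformly from $\{1/4,3/4\}$. Serve one fixed node for $\lfloor(n-1)/k\rfloor$ rounds, each time with $k$ isolated candidates never offered before. The selected candidate has expected value $1/2$, and the best has expected value at least $5/8$. This forces regret $\gtrsim n$ in both protocols for all $T\ge n$. Taking the larger of the two lower bounds completes the proof. ∎

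## D Proof of Theorem 5.3

In this appendix, put $s=(n/(\varepsilon^2T))^{1/7}$. The hypotheses give $1\le s\le n^{4/7}$ and $\varepsilon s^3\le1$. The claimed rate is

$$\varepsilon^{1/7}n^{3/7}T^{4/7}=\sqrt{nT/s}=\varepsilon s^3T .$$

### D.1 Preliminaries

Let $\tau_S$ be the first time that simple random walk is in $S$. We use two more standard facts [16].

- The expected number of visits to $z$ before $\tau_S$, starting from $a$, is $\Gamma_S(a,z)=\mathbb P_a(\tau_z<\tau_S)\,d_z\operatorname{res}(z,S)$.
- Crossing a bridge from its endpoint on a side with $q$ edges takes $2q+1$ steps in expectation.

**Lemma D.1.** *Every connected graph has a random set $S$ with $\mathbb E|S|\le3n/s$ such that $W_S=\operatorname{span}\{\pi_z:z\in S\}$ satisfies*

$$\mathbb E\operatorname{dist}_2(\pi_a,W_S)^2\le14\varepsilon^2s^5\qquad\text{for all }a.$$

*Proof.* Fix a root $u$. Mark each node independently with probability $1/s$, and let $S_1$ consist of $u$ and the marked nodes. Let $S_2$ be an independent copy, and put $S=S_1\cup S_2$.

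Split the series $\Pi=\varepsilon\sum_j\alpha^jP^j$ at time $\tau_S$. By the strong Markov property, the part of $\pi_a$ from $\tau_S$ onward lies in $W_S$. The earlier part is entrywise between $0$ and $\varepsilon\Gamma_S(a,\cdot)$. By monotonicity in $S$,

$$\operatorname{dist}_2(\pi_a,W_S)^2\le\varepsilon^2\sum_z\mathbb P_a(\tau_z<\tau_{S_1})\,\big(d_z\operatorname{res}(z,S_2)\big)^2 .$$

The quantity $\mathbb E\sum_z\mathbb P_a(\tau_z<\tau_{S_1})$ is the expected number of distinct nodes visited before $S_1$. It is at most $s$, because each newly visited node is marked with probability $1/s$. By independence, it suffices to show that $\mathbb E(d_z\operatorname{res}(z,S_2))^2\le14s^4$ for $z\ne u$.

Let $Y\sim\operatorname{Bin}(d_z,1/s)$ count the neighbors of $z$ marked for $S_2$. If $Y\ge1$, the resistance is at most $1/Y$. This case contributes at most

$$6d_z^2\,\mathbb E\frac1{(Y+1)(Y+2)}\le6s^2 .$$

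The event $Y=0$ has probability at most $e^{-d_z/s}$. A shortest path from $z$ to $u$ contains only one neighbor of $z$. Given $Y=0$, the resistance is therefore stochastically dominated by one plus a geometric variable of mean $s$, and its second moment is at most $8s^2$. This case contributes at most $8s^2d_z^2e^{-d_z/s}\le8s^4$. ∎

### D.2 Regret analysis

*Upper bound.* Run LoC without Step 1, with $\Lambda=n/s$, so that $\lambda=1/s$. Fix a realized matrix $X$. The determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. Applying this to $W_S$ and its orthogonal complement gives, for every $S$,

$$\mathcal I\le|S|\ln(1+2Ts)+s\sum_t\operatorname{dist}_2(x_t,W_S)^2 .$$

Average over the random set of Lemma D.1, which appears only in the analysis:

$$\mathcal I\le3\Lambda\ln(1+2Ts)+56\varepsilon^2s^6T=\Lambda\big(3\ln(1+2Ts)+56\big).$$

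Since $s\le n\le T$, Lemma B.4 gives regret $O(\sqrt{knT/s}\,\ln T)$.

*Lower bound.* Let $m=\lceil s\rceil$ and $N=\lfloor n/(8m)\rfloor\ge1$. Attach $2N$ identical lollipops to a root $u$. Each is a path of $m$ edges from $u$ whose last node belongs to a clique of $m+1$ nodes. Attach all remaining nodes to $u$ as leaves. There are at least $k-2$ of them.

Pair the lollipops, and give the two members of pair $j$ the constant values $\frac12\pm\sigma_j\delta$, with independent uniform signs $\sigma_j$. The root and the leaves have value $1/2$. By symmetry, their reward is also $1/2$.

On pair $j$, the rewards are $\frac12\pm\sigma_j\delta h$, where $h[u]=0$ and $h=\varepsilon+\alpha Ph$ on the lollipop. Let $h_*=\max h\le1$. On the lollipop,

$$(I-P)h=\varepsilon(1-Ph)\ge\varepsilon(1-h_*),$$

so $h[a]\ge\varepsilon(1-h_*)\,\mathbb E_a\tau_u$. From the end of the path, the walk must cross $m$ bridges, each taking at least $m^2$ steps in expectation. Hence $h_*\ge\varepsilon s^3(1-h_*)$, and so $h_*\ge\varepsilon s^3/2$.

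Choose $\delta$ so that $\Delta:=\delta h_*=c_1\varepsilon s^3$ for a small absolute constant $c_1$. Then $\delta\le2c_1\le1/4$. For each pair in turn, serve $u$ for $B=\lfloor T/N\rfloor$ rounds, offering a maximizer of $h$ in each of the two lollipops and $k-2$ leaves.

Flipping $\sigma_j$ changes only the means in these $B$ rounds. The resulting divergence is at most $24\Delta^2B=O(c_1^2\varepsilon^2s^7T/n)=O(c_1^2)$, which is at most $1/2$ for small $c_1$. As in Lemma C.2, each of these rounds is an error with probability at least $1/4$, and each error costs at least $\Delta$. The expected regret is therefore at least $\Delta NB/4\ge c_1\varepsilon s^3T/8$. ∎
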